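# One nearly independent bit can set the convergence rate of a Gibbs sampler with three or more components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Román, Hobert and Presnell (2014) proved that the convergence rate of a Gibbs sampler is unchanged by a transformation that acts within components and through which the target density factors. We study what remains when these hypotheses fail by one random sign whose conditional mean, given all other variables, is at most $\delta$ in absolute value. With two components, deleting or moving this bit changes the rate by at most $\delta^2$. With $k\ge3$ components, the rate without the bit and the $k$ rates obtained by placing it in each component can be any prescribed numbers in $(0,1)$, however small $\delta>0$ is. The targets are finite and strictly positive, and depend on $\delta$ and the prescribed rates. When the sampler without the bit has vanishing rate, we also find the sharp asymptotic trade-off between $\delta$, that sampler's transient and the rate with the bit. It is given by the conformal map of the disc onto the regular $k$-gon.

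*Keywords:* Markov chain; Convergence rate; Parametrization; Sufficiency; Pseudospectrum

## 1. Introduction

The convergence rate of a Gibbs sampler generally depends on how the target is parametrized and on how its variables are grouped (Liu et al., 1994; Roberts and Sahu, 1997). Román et al. (2014) identified a class of changes that have no effect. If the density of $X=(X_1,\dots,X_k)$ is a function of $(t_1(x_1),\dots,t_k(x_k))$, then the Gibbs samplers for $X$ and for $(t_1(X_1),\dots,t_k(X_k))$ have the same $L^1$-rate. There are two hypotheses here: the transformation acts within components, and it is sufficient. We ask whether the conclusion holds approximately when the hypotheses do.

A very small violation of either hypothesis can be described as follows. For $\delta\in[0,1)$, call a random variable $B\in\{-1,1\}$ a *$\delta$-bit* if $|E[B\mid X]|\le\delta$. The density of $(X,B)$ is then everywhere within a factor $1\pm\delta$ of a function of $x$ alone. We compare $k+1$ Gibbs samplers, all of which update their components in the order $1,\dots,k$. *Sampler $0$* targets $X$. For $1\le j\le k$, *sampler $j$* targets $(X,B)$ and has $(X_j,B)$ as its $j$th component. Let $\rho_j$ denote the rate of sampler $j$.

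Passing from sampler $1$ to sampler $0$ is a within-component transformation that is almost sufficient. Passing from sampler $1$ to sampler $2$ is a bijection that moves one bit across a component boundary. If $\delta=0$, the theorem of Román et al. gives $\rho_0=\rho_1=\dots=\rho_k$.

Consider first a toy example with $k=2$. Let $X_2$ be a fair sign, let $X_1=X_2$ with probability $q<1$ and $X_1=0$ otherwise, and let $E[B\mid X]=\delta X_2$. Then
$$\rho_0=\operatorname{Var}E[X_2\mid X_1]=q,\qquad \rho_1=\operatorname{Var}E[X_2\mid X_1,B]=q+\delta^2(1-q).$$
Proposition 1 shows that no two-component sampler does worse. So for two components, which is the setting of the random effects application in Román et al. (2014), the invariance theorem is stable.

We now summarize our results for $k\ge3$. Theorem 1 states that, for every $\delta>0$, the vector $(\rho_0,\dots,\rho_k)$ can be any point of $(0,1)^{k+1}$. For instance, a bit with $\delta=10^{-100}$ can give rate $0.001$ in one component, rate $0.999$ in another, and rate $1/2$ when deleted. Thus neither hypothesis can be relaxed to an approximate one without further information about the target.

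Theorem 2 quantifies the information that is needed. Suppose that sampler $0$ is stationary after $N$ sweeps, up to an $L^2$ error that is superexponentially small in $N$. If $\delta=s^{kN/2}$ with $s\in(0,1)$ fixed, then the largest possible limit of $\rho_j$ as $N\to\infty$ is exactly $\phi(s)^k$, where
$$\phi(z)=\int_0^z(1-w^k)^{-2/k}\,dw\Big/\int_0^1(1-w^k)^{-2/k}\,dw. \tag{1}$$

The closest earlier results concern substantial changes of the sampler. Liu et al. (1994) and Roberts and Sahu (1997) gave Gaussian examples in which blocking slows convergence. Mak and Hobert (2026), extending Chlebicka et al. (2025), proved that blocked and collapsed samplers inherit a spectral gap from the full sampler, but not in general from one another. We know of no earlier result on the range of the rates under an arbitrarily small violation of the two hypotheses. Our theorems concern asymptotic rates. They do not conflict with the finite-time stability results of Ascolani and Zanella (2024).

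The construction uses several known ideas. Triangular Toeplitz matrices have exponentially sensitive spectra (Reichel and Trefethen, 1992). Mehta and Schulman (2019) constructed poorly expanding stochastic matrices whose nontrivial eigenvalues all vanish. Delyon and Delyon (1999) used numerical ranges to study products of conditional expectations. To obtain true Gibbs samplers we use secret sharing (cf. Shamir, 1979), together with the inner product function of Chor and Goldreich (1988).

Section 2 contains background, the two-component bound and three lemmas that make up the construction. The main results are proved in Section 3.

## 2. Background and preliminary results

### 2.1. Rates and operators

As in Román et al. (2014), chains are assumed to be $\psi$-irreducible, aperiodic and positive recurrent. The $L^1$-rate of a chain with kernel $R$ and invariant law $\varpi$ is
$$\rho=\sup_\nu\ \limsup_{n\to\infty}\|\nu R^n-\varpi\|_{\rm TV}^{1/n},$$
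where $\nu$ ranges over probability measures with $d\nu/d\varpi\in L^2(\varpi)$. Write $L_0^2(Z)$ for the square-integrable functions of $Z$ with mean zero. We use three standard facts.

- By Cauchy–Schwarz, $\rho$ is at most the spectral radius of $R$ on $L^2_0$.
- On a finite state space, these two numbers are equal.
- For a two-component Gibbs sampler, $\rho$ is the squared maximal correlation of the components. This follows from Liu et al. (1994), Rosenthal (2003, Proposition 2) and the equality of marginal and joint rates in Román et al. (2014).

Component indices are read modulo $k$, and $X_{-i}$ denotes $X$ with $X_i$ removed. Define orthogonal projections on $L^2(X,B)$ by
$$P_i=E[\,\cdot\mid X_{-i}],\qquad Q_i=E[\,\cdot\mid X_{-i},B],\qquad D_i=Q_i-P_i .$$
The operator of sampler $0$ is $P=P_1\cdots P_k$, which we regard as acting on $L_0^2(X)$. The operator of sampler $j$ has $Q_i$ in place of $P_i$ for each $i\ne j$. On $L^2_0(X_{-j})$, put
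$$M_j=P_jP_{j+1}\cdots P_{j-1},\qquad M_j'=P_jQ_{j+1}\cdots Q_{j-1}.$$
Cyclically permuting a product preserves its nonzero spectrum. Hence $M_j$ and $M_j'$ have the spectral radii of samplers $0$ and $j$, respectively.

**Lemma 1.** *If $B$ is a $\delta$-bit, then $\|D_ig\|\le\delta\|g-P_ig\|$ for all $g\in L^2(X)$, and $\|M_j'-M_j\|\le\binom k2\delta^2$.*

*Proof.* It suffices to consider real $g$. Let $m=E[B\mid X]$ and work conditionally on $X_{-i}$, writing $\bar m$ for the conditional mean of $m$. Since $B$ takes two values, $D_ig$ is the linear regression of the centred $g$ on $B$. Its conditional second moment is
$$\frac{\operatorname{Cov}(g,B)^2}{\operatorname{Var}B}=\frac{\operatorname{Cov}(g,m)^2}{1-\bar m^2}\le\frac{\delta^2-\bar m^2}{1-\bar m^2}\operatorname{Var}g\le\delta^2\operatorname{Var}g .$$
Taking expectations proves the first claim.

For the second, take $j=1$ and substitute $Q_i=P_i+D_i$. Group the terms of $M_1'-M_1$ by the first index $i$ and the last index $l$ at which a $D$ is chosen. There are $\binom k2$ groups, each of the form $P_1\cdots P_{i-1}D_i\,C\,D_lP_{l+1}\cdots P_k$ with $\|C\|\le1$. (If $i=l$, use $D_i=D_i^2$.) Now $D_l$ is applied to a function of $X$, and $\|P_{i-1}D_i\|=\|D_iP_{i-1}\|\le\delta$. So each group has norm at most $\delta^2$. $\square$

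**Proposition 1.** *If $k=2$ and $B$ is a $\delta$-bit, then*
$$\rho_0\le\rho_j\le\rho_0+\delta^2(1-\rho_0),\qquad j=1,2.$$

*Proof.* Take $j=1$, and let $g$ range over real unit vectors of $L_0^2(X_2)$. Then $\rho_0=\sup\|P_2g\|^2$ and $\rho_1=\sup(\|P_2g\|^2+\|D_2g\|^2)$. By Lemma 1, $\|D_2g\|^2\le\delta^2(1-\|P_2g\|^2)$. $\square$

The example in Section 1 attains the upper bound. From now on, $k\ge3$.

### 2.2. Realizing conditional expectations as Gibbs steps

By a *model* we mean a strictly positive law $p$ for $(U_1,\dots,U_k,B)$ on a finite product set, where each $U_i$ takes at least two values. For $0\le j\le k$, define the *reduced sweep* $\hat P^{(j)}=E_1\cdots E_k$, where
$$E_i=E[\,\cdot\mid U_i]\ \text{ if } j\in\{0,i\},\qquad E_i=E[\,\cdot\mid U_i,B]\ \text{ otherwise}.$$
It acts on $L_0^2(U)$ if $j=0$, and on $L_0^2(U,B)$ otherwise. A reduced sweep is not a Gibbs sampler, since its $i$th step keeps $U_i$ instead of redrawing it. The next lemma converts it into one.

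**Lemma 2.** *Given a model and $\epsilon>0$, there is a strictly positive law for $(X_1,\dots,X_k,B)$ on a finite product set with the following properties. The vector $U$ is a function of $X$, the pair $(U,B)$ has law $p$, and $E[B\mid X]=E[B\mid U]$. For every $j$, the operator of sampler $j$ on $L^2_0$ is the orthogonal direct sum of $\hat P^{(j)}$ and an operator of norm at most $\epsilon$.*

*Proof.* Label the values of $U_i$ by $\mathbb Z_{n_i}$. For $d\ge1$, define
$$\mathbb G_i=\mathbb Z_{n_i}^d\times\mathbb Z_{n_i}^d\times\mathbb Z_{n_i},\qquad \chi_i(v,w,z)=z-v\cdot w .$$
The level sets of $\chi_i$ have equal size. Moreover, the average of a nontrivial character of $\mathbb G_i$ over any level set has modulus at most $2^{-d}$. To see this, let the character have frequency $(v',w',z')$. Averaging over $w$ gives zero unless $w'+z'v=0$. If $z'\ne0$, at most a fraction $2^{-d}$ of all $v$ satisfy this equation. If $z'=0$, the whole average vanishes.

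Introduce *shares* $S_{il}\in\mathbb G_i$ for $i\ne l$, and put
$$X_l=(S_{il})_{i\ne l},\qquad W_i=\sum_{l\ne i}S_{il},\qquad U_i=\chi_i(W_i).$$
Thus $U_i$ is a function of $X_{-i}$. Give $(X,B)$ a probability mass function proportional to $p(U(x),b)$. All values of $U$ have equally many preimages, so $(U,B)$ has law $p$ and $E[B\mid X]=E[B\mid U]$.

Fix $j$, and omit $B$ below if $j=0$. Given $X_{-l}$, the map $X_l\mapsto(W_i)_{i\ne l}$ is a bijection. The $l$th Gibbs step can therefore be performed in two stages. First, move $(U,B)$ according to $E_l$. Then, independently for each $i\ne l$, redraw $S_{il}$ uniformly subject to the new value of $U_i$. So this step acts as $E_l$ on the space $\mathcal F$ of functions of $(U,B)$. Being self-adjoint, it also preserves $\mathcal F^\perp$.

It remains to bound a full sweep on $\mathcal F^\perp$. Condition on the sequence of values taken by $(U,B)$ during the sweep. The share vectors $(S_{il})_{l\ne i}$, $1\le i\le k$, then evolve independently.

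Fix $i$, and give its share vector the uniform measure. Let $\Pi_l$ average over $S_{il}$, and let $F_u$ be multiplication by $n_i1\{\chi_i(W_i)=u\}$. Redrawing $S_{il}$ subject to $U_i=u$ is the operator $\Pi_lF_u$. For $l\ne l'$,
$$\|\Pi_l(F_u-I)\Pi_{l'}\|\le2^{-d}.$$
Indeed, once the other shares are fixed, this operator is a convolution on $\mathbb G_i$ composed with a reflection, and we have just bounded its Fourier coefficients. Consequently,
$$\Pi_{l_1}F_{u_1}\Pi_{l_2}F_{u_2}\cdots\Pi_{l_{k-1}}F_{u_{k-1}}=\Pi_{l_1}\cdots\Pi_{l_{k-1}}F_{u_{k-1}}+O(2^{-d})$$
in operator norm, where $l_1<\dots<l_{k-1}$ are the indices other than $i$. The main term averages over all share vectors for which $U_i$ equals its final value $u_{k-1}$.

The tensor product of these main terms averages over a level set of $U$. It therefore annihilates $g(\cdot,b)$ for every $g\in\mathcal F^\perp$ and every $b$. The number of possible sequences does not depend on $d$. Nor do the upper and lower bounds on the ratio of the target to the uniform law. Hence the sweep has norm $O(2^{-d})$ on $\mathcal F^\perp$, and we take $d$ large. $\square$

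### 2.3. A delay line

Let $\Delta$ be the closed regular polygon whose vertices are the $k$th roots of unity. The function $\phi$ in (1) is the Schwarz–Christoffel map of the unit disc onto the interior of $\Delta$, and it extends to a homeomorphism of the closures (Nehari, 1952, Chapter V). By the binomial series, $\phi(z)=\sum_{n\ge1}a_nz^n$, where $a_n\ge0$, $a_1>0$, $\sum a_n=1$, and $a_n=0$ unless $n\equiv1\pmod k$.

The next lemma produces a cycle of conditional expectations that carries a signal for a long time and then forgets it completely.

**Lemma 3.** *For each $y\in(0,1)$ there is $c_y>0$ with the following property. For every $\ell\ge1$, there are finite-valued random variables $V_1,\dots,V_k$ and independent fair signs $h,h'$, both functions of $V_1$, such that the operator $T=E[\,\cdot\mid V_1]\cdots E[\,\cdot\mid V_k]$ on $L_0^2(V_1)$ satisfies*
$$T^{\ell+1}=0,\qquad \sum_{n=1}^{\ell}\phi(y)^{-kn}\langle T^nh',h\rangle\ge c_y\,y^{-k\ell}. \tag{2}$$

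*Proof.* Let $\Theta$ be uniform on $[-\pi,\pi]$. The point $\phi(e^{\mathrm i\Theta})$ lies on an edge of $\Delta$. Let $J$ be a random endpoint of that edge with $E[J\mid\Theta]=\phi(e^{\mathrm i\Theta})$.

The function $(m,n)\mapsto E[J^me^{-\mathrm in\Theta}]$ is positive definite on $\mathbb Z_k\times\mathbb Z$. It is real, because $(\bar J,-\Theta)$ has the law of $(J,\Theta)$. Take a stationary centred Gaussian field with this covariance, and restrict it to $\mathbb Z_k\times\{0,\dots,L\}$, where $L=k\ell$. This gives jointly Gaussian vectors $Z_1,\dots,Z_k$, each standard normal, with
$$E[Z_{i+1}Z_i^\top]=A,\qquad A_{mn}=a_{m-n}1\{m>n\}.$$
In particular, $Z_{i+1}-AZ_i$ is independent of $Z_i$.

Obtain $V_i$ by quantizing each coordinate of $Z_i$ with a finite partition of $\mathbb R$ into intervals, with a cut at $0$. Let $h$ and $h'$ be the signs of coordinates $0$ and $L$ of $Z_1$, respectively.

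Suppose that $g$ depends only on coordinates $0,\dots,m$ of $V_{i+1}$. Since $A$ is strictly lower triangular, $E[g\mid Z_i]$ depends only on coordinates $0,\dots,m-1$ of $Z_i$. The coordinates of $Z_i$ are independent, so the same is true of $E[g\mid V_i]$. After $L+1$ such steps every function is constant. Thus $T^{\ell+1}=0$ for every choice of partition.

Now refine the partition along a nested sequence that generates the Borel sets. Then $E[\,\cdot\mid V_i]\to E[\,\cdot\mid Z_i]$ strongly. The limit of $\langle T^nh',h\rangle$ is therefore the correlation of two signs, $kn$ steps apart, in the stationary Gaussian autoregression with matrix $A$. By the arcsine formula, this limit is
$$\frac2\pi\arcsin\big((A^{kn})_{L0}\big)\ge\frac2\pi(A^{kn})_{L0}=\frac2\pi[z^{k\ell}]\phi(z)^{kn},$$
where $[z^m]$ extracts a Taylor coefficient.

Write $\phi(z)^k=\sum_{m\ge1}b_mz^{km}$. The numbers $b_my^{km}/\phi(y)^k$ form a probability distribution with finite mean and positive mass at $1$. Its renewal sequence is
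$$v_\ell=y^{k\ell}\sum_{n=1}^\ell\phi(y)^{-kn}[z^{k\ell}]\phi(z)^{kn}.$$
Each $v_\ell$ is positive, and $v_\ell$ has a positive limit by the renewal theorem (Feller, 1968, Chapter XIII). So (2) holds for a fine enough partition, with $c_y=\frac12\inf_\ell v_\ell$. $\square$

### 2.4. Closing the loop with one bit

Fix $y,\ell,T,h,h'$ as in Lemma 3, and fix $\alpha\in(0,1)$. Let $H$ be the rank-one operator $Hg=\langle g,h\rangle h'$. For real $G$, let $\varrho(G)$ be the spectral radius of $\alpha^kT+GH$. Since $T$ is nilpotent and $\langle h',h\rangle=0$,
$$\det\{I-z(\alpha^kT+GH)\}=1-G\Psi(z),\qquad \Psi(z)=z\sum_{n=1}^{\ell}(\alpha^kz)^n\langle T^nh',h\rangle. \tag{3}$$
The function $\varrho$ is continuous, with $\varrho(0)=0$. At $z_0=(\alpha\phi(y))^{-k}>1$, inequality (2) gives $\Psi(z_0)\ge c_yy^{-k\ell}$. If $G\Psi(z_0)\ge1$, then (3) has a zero in $(0,z_0]$. Hence
$$\varrho(G)\ge(\alpha\phi(y))^k\qquad\text{whenever } G\ge y^{k\ell}/c_y. \tag{4}$$

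So an exponentially small feedback $G$ has a large effect. We now show that each placement of the bit can be given its own feedback. Put
$$\tau=\frac1{2k(k+1)},\qquad \kappa=\tfrac13\{(1-\alpha)\tau\}^k.$$

**Lemma 4.** *Let $\delta\in(0,1)$ and $G_0,\dots,G_k\in[0,\kappa\delta^2]$. There is a model with $|E[B\mid U]|\le\delta$ in which $\hat P^{(j)}$ has spectral radius $\varrho(G_j)$ for every $j$. If $G_0=0$, then $(\hat P^{(0)})^{\ell+2}=0$.*

*Proof.* *Step 1: the model.* Let $Y_{l,c}$, for $2\le l\le k$ and $0\le c\le k$, be independent fair signs, independent of $V=(V_1,\dots,V_k)$. Put $U_1=V_1$ and $U_l=(V_l,Y_{l,0},\dots,Y_{l,k})$ for $l\ge2$. Let $\nu$ be the resulting law of $U$, and let $\mu$ be the product of its marginals. We work on the support of $\mu$.

For each *route* $c\in\{0,\dots,k\}$, define
$$e_{c,1}=h',\qquad e_{c,l}=Y_{l,c}\quad(2\le l\le k),\qquad e_{c,k+1}=h .$$
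Thus $e_{c,l}$ is a function of $U_l$, with $U_{k+1}=U_1$. Let $\lambda_0,\dots,\lambda_k\in[-1,1]$ be chosen later. Define the coefficient $\theta_{c,l}(b)$ of *link* $l\in\{1,\dots,k\}$ on route $c$ as follows.

- Start with $\theta_{c,l}(b)=\tau$ for all $c$ and $l$.
- Multiply link $1$ by $\delta^2\lambda_0$ on route $0$, and by $\lambda_c$ on route $c\ge1$.
- On route $c\ge1$, also multiply links $c-1$ and $c$ by $\delta b$. Here link $0$ means link $k$.

Let $B$ be a fair sign. Given $B=b$, let $U$ have law
$$p_b=\alpha\nu+(1-\alpha)(1+w_b)\mu,\qquad w_b=\sum_{c=0}^k\sum_{l=1}^k\theta_{c,l}(b)\,e_{c,l}\,e_{c,l+1}.$$
Each term of $w_b$ is a product of centred functions of two different coordinates. So $p_b$ has the same marginals as $\nu$, and $B$ is independent of each $U_l$. Also, $|w_b|\le\frac12$ and $|w_1-w_{-1}|\le\delta$. Hence $p_b$ is strictly positive, and
$$|E[B\mid U]|=\frac{|p_1-p_{-1}|}{p_1+p_{-1}}\le\frac{|w_1-w_{-1}|}{2+w_1+w_{-1}}\le\delta .$$

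*Step 2: one sweep.* For $g\in L_0^2(U_{l+1})$, put $K_l^bg=E_{p_b}[g\mid U_l]$. Since $k\ge3$, only link $l$ joins coordinates $l$ and $l+1$. The terms belonging to other links integrate to zero, so
$$K_l^bg=\alpha E_\nu[g\mid U_l]+(1-\alpha)\sum_c\theta_{c,l}(b)\langle g,e_{c,l+1}\rangle e_{c,l}.$$
The first term is a function of $V_l$, and it vanishes when $g=Y_{l+1,c}$. The $Y_{l,c}$ are orthonormal and orthogonal to all functions of $V_l$. Composing the links therefore gives, for any signs $b_1,\dots,b_k$,
$$K_1^{b_1}\cdots K_k^{b_k}=\alpha^kT+(1-\alpha)^k\Big\{\sum_c\prod_{l=1}^k\theta_{c,l}(b_l)\Big\}H. \tag{5}$$

*Step 3: the spectra.* To find the nonzero eigenvalues of $\hat P^{(j)}$, we may restrict it to the range of $E_1$.

For $j=0$, each link is averaged over $b$ separately. For $j=1$, all links use the same $b$, which is then averaged. By (5), the restriction to $L_0^2(U_1)$ is in both cases $\alpha^kT+\Gamma_jH$, where
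$$\Gamma_0=(1-\alpha)^k\sum_c\prod_lE\,\theta_{c,l}(B),\qquad \Gamma_1=(1-\alpha)^k\sum_cE\prod_l\theta_{c,l}(B).$$

For $j\ge2$, the restriction acts on $L_0^2(U_1,B)$. This space is the sum of $L_0^2(U_1)\otimes\mathbb C^2$ and the span of $B$, and the function $B$ is annihilated. Links $1,\dots,j-1$ use the current sign $b$, while links $j,\dots,k$ use a fresh sign $b'$. By (5), the operator on $L_0^2(U_1)\otimes\mathbb C^2$ is
$$\alpha^kT\otimes\Omega+H\otimes\Lambda,\qquad \Lambda(b,b')=\tfrac12(1-\alpha)^k\sum_c\prod_{l<j}\theta_{c,l}(b)\prod_{l\ge j}\theta_{c,l}(b'),$$
where $\Omega$ is the $2\times2$ matrix with all entries $\frac12$. The first summand is nilpotent. Sylvester's determinant identity gives
$$\det\{I-z(\alpha^kT\otimes\Omega+H\otimes\Lambda)\}=\det\Big\{I_2-z\sum_{n\ge0}(\alpha^kz)^n\langle T^nh',h\rangle\,\Omega^n\Lambda\Big\}.$$
The term $n=0$ vanishes, and $\Omega$ is a projection of rank one. So this determinant equals $1-\Gamma_j\Psi(z)$, where
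$$\Gamma_j=\operatorname{tr}(\Omega\Lambda)=(1-\alpha)^k\sum_cE\Big[\prod_{l<j}\theta_{c,l}(B)\Big]\,E\Big[\prod_{l\ge j}\theta_{c,l}(B)\Big].$$
Comparing with (3), we see that $\hat P^{(j)}$ has spectral radius $\varrho(\Gamma_j)$ for all $0\le j\le k$.

*Step 4: choosing the coefficients.* A route $c\ge1$ contributes to $\Gamma_j$ only when its two factors of $B$ lie under the same expectation. With $\Sigma=\lambda_2+\dots+\lambda_k$, we obtain
$$\frac{\Gamma_j}{3\kappa\delta^2}=\begin{cases}\lambda_0,& j=0,\\ \lambda_0+\lambda_1+\Sigma,& j=1,\\ \lambda_0+\Sigma-\lambda_j,&2\le j\le k.\end{cases}$$
Put $g_j=G_j/(3\kappa\delta^2)\in[0,\frac13]$. The equations $\Gamma_j=G_j$ are solved by
$$\lambda_0=g_0,\qquad \Sigma=\frac1{k-2}\sum_{j=2}^k(g_j-g_0),\qquad \lambda_1=g_1-g_0-\Sigma,\qquad \lambda_j=\Sigma-(g_j-g_0)\quad(j\ge2).$$
Since $|\Sigma|\le\frac23$, every $\lambda_c$ lies in $[-1,1]$.

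Finally, if $G_0=0$, then $\hat P^{(0)}$ maps $L_0^2(U)$ into $L_0^2(U_1)$ and acts there as $\alpha^kT$. Hence $(\hat P^{(0)})^{\ell+2}=0$. $\square$

## 3. Main results

### 3.1. The rates are unrelated

**Theorem 1.** *Let $k\ge3$, $\delta\in(0,1)$ and $r_0,\dots,r_k\in(0,1)$. There is a strictly positive law for $(X_1,\dots,X_k,B)$ on a finite product set such that $B$ is a $\delta$-bit and $\rho_j=r_j$ for $j=0,\dots,k$.*

*Proof.* Choose $\alpha,y\in(0,1)$ with $(\alpha\phi(y))^k>\max_jr_j$. Then choose $\ell$ with $y^{k\ell}/c_y\le\kappa\delta^2$. By (4) and the intermediate value theorem, there are $G_j\in[0,\kappa\delta^2]$ with $\varrho(G_j)=r_j$. Apply Lemma 4, and then Lemma 2 with $\epsilon<\min_jr_j$. $\square$

The same conclusion holds for Lebesgue densities, the setting in which Román et al. (2014) introduce their theorem.

**Corollary 1.** *Let $k\ge3$ and $\delta,r,\tilde r\in(0,1)$. There is a density $f(x_1,\dots,x_k,v)$ on $(0,1)^{k+1}$, bounded away from $0$ and $\infty$, whose $x$-marginal $\tilde f$ satisfies*
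$$|f(x,v)/\tilde f(x)-1|\le\delta,$$
*and which has the following property. The Gibbs sampler with components $((x_1,v),x_2,\dots,x_k)$ has rate $r$. The sampler for $\tilde f$ and the sampler with components $(x_1,(x_2,v),x_3,\dots,x_k)$ both have rate $\tilde r$.*

*Proof.* Apply Theorem 1 with $r_1=r$ and $r_0=r_2=\tilde r$. For each variable, divide $(0,1)$ into equal intervals indexed by its values, and spread each probability mass uniformly over its cell. After one sweep, the position within the cell is uniform and independent of the cell label. From then on, total variation distances equal those of the finite chain. $\square$

**Remark 1.** The interval $(0,1)$ in Theorem 1 cannot be enlarged. Rate $1$ is impossible for a strictly positive finite target $f$. As for rate $0$, the transition matrix of sampler $0$ has trace $\sum_x\prod_if(x_i\mid x_{-i})$. By Jensen's inequality, the logarithm of this trace is at least
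$$\operatorname{Ent}(X)-\sum_i\operatorname{Ent}(X_i\mid X_{-i}),$$
where $\operatorname{Ent}$ denotes Shannon entropy. This quantity is positive unless the components are independent (Han, 1978). If $\rho_0=0$, the trace is $1$, so the components are independent and $M_j=0$. Lemma 1 then gives $\rho_j\le\binom k2\delta^2$.

### 3.2. The sharp trade-off

For a fixed finite law of $X$, Lemma 1 implies that $\rho_j\to\rho_0$ as $\delta\to0$. The target in Theorem 1 must therefore depend on $\delta$. In our construction it does so through the length of the delay line. The next theorem shows that, when the rate without the bit tends to zero, this length is asymptotically optimal.

**Theorem 2.** *Let $k\ge3$ and $s\in(0,1)$. Put $\delta_N=s^{kN/2}$, and let $\epsilon_N>0$ satisfy $\epsilon_N^{1/N}\to0$. Consider a sequence of laws for $(X,B)$, indexed by $N$, such that $B$ is a $\delta_N$-bit and $\|P^N\|\le\epsilon_N$ on $L_0^2(X)$. In particular, $\rho_0\to0$.*

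*(a) Every such sequence, on any state spaces, satisfies $\limsup_N\rho_j\le\phi(s)^k$ for $j=1,\dots,k$.*

*(b) Some such sequence of strictly positive finite laws satisfies $\rho_j\to\phi(s)^k$ for $j=1,\dots,k$.*

*Proof of (a).* On the complex Hilbert space $\bigoplus_{i=1}^kL_0^2(X_{-i})$, define a contraction $K$ by $(Kg)_i=P_ig_{i+1}$. Then $K^k=\bigoplus_iM_i$. With $n=k(N+1)$, every block of $K^n$ contains $P^N$ as a factor, so $\|K^n\|\le\epsilon_N$.

Let $\omega=e^{2\pi\mathrm i/k}$, and let $(\hat g_m)$ be the pointwise unitary discrete Fourier transform of $(g_1,\dots,g_k)$. Then
$$\langle Kg,g\rangle=E\sum_ig_{i+1}\overline{g_i}=\sum_m\omega^mE|\hat g_m|^2 .$$
So the numerical range of $K$ lies in $\Delta$, and
$$\|(\zeta-K)^{-1}\|\le1/\operatorname{dist}(\zeta,\Delta),\qquad\zeta\notin\Delta. \tag{6}$$

Let $\gamma=\cos(\pi/k)$ be the inradius of $\Delta$. The Schwarz lemma, applied to $\phi^{-1}$ on the inscribed disc, gives $|\phi(w)|\ge\gamma|w|$. Fix $\eta\in(0,1)$ and $y\in(s,1)$. Choose $a\in(0,y)$ so small that
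$$\bar y:=y\,\gamma^{\log y/\log a}>s .$$
For large $N$ we have $\epsilon_N\le\frac12(\gamma a)^n$. Then, for $|\zeta|\ge\gamma a$,
$$(\zeta-K)^{-1}=\sum_{l=0}^{n-1}\zeta^{-l-1}K^l\,(I-\zeta^{-n}K^n)^{-1}$$
exists and has norm at most $2n(\gamma a)^{-n}$.

Consequently $w^n\{(1+\eta)\phi(w)-K\}^{-1}$ is holomorphic on $a<|w|<1$ and continuous up to the boundary. Its norm is at most $2n\gamma^{-n}$ on $|w|=a$. By (6), its norm is at most $1/(\gamma\eta)$ on $|w|=1$. Hadamard's three-circles theorem gives
$$\|\{(1+\eta)\phi(w)-K\}^{-1}\|\le\frac{2n}{\gamma\eta}\,\bar y^{-n},\qquad y\le|w|\le1 .$$
We have $|\phi(w)|\le\phi(|w|)$, and (6) applies outside $(1+\eta)\Delta$. So the same bound holds for $\|(\zeta-K)^{-1}\|$ whenever $|\zeta|\ge(1+\eta)\phi(y)$.

Now use the identity
$$(\zeta^k-K^k)^{-1}=\frac1{k\zeta^{k-1}}\sum_{m=0}^{k-1}\omega^m(\omega^m\zeta-K)^{-1}.$$
It yields $\|(\xi-M_j)^{-1}\|\le Cn\bar y^{-n}$ for all $|\xi|\ge\{(1+\eta)\phi(y)\}^k$, where $C$ does not depend on $N$ or $\xi$. By Lemma 1, $\|M_j'-M_j\|\le\binom k2s^{kN}$. Since $s<\bar y$, the product of these two bounds tends to $0$.

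For large $N$, therefore, $\xi-M_j'$ is invertible for all such $\xi$, and $\rho_j\le\{(1+\eta)\phi(y)\}^k$. Let $\eta\downarrow0$ and $y\downarrow s$.

*Proof of (b).* Fix $\alpha\in(0,1)$ and $y\in(0,s)$. For $N\ge3$, apply Lemma 4 with
$$\ell=N-2,\qquad \delta=\delta_N,\qquad G_0=0,\qquad G_1=\dots=G_k=\kappa s^{kN}.$$
Then apply Lemma 2 with $\epsilon=\min(\epsilon_N,1)$. Since $(\hat P^{(0)})^N=0$, we have $\|P^N\|\le\epsilon_N$.

For large $N$, $\kappa s^{kN}\ge y^{k(N-2)}/c_y$. Hence (4) gives $\rho_j\ge(\alpha\phi(y))^k$ for all $j\ge1$. Letting $\alpha\uparrow1$ and $y\uparrow s$ slowly enough with $N$, we obtain $\liminf_N\rho_j\ge\phi(s)^k$. Part (a) gives the matching upper bound. $\square$

**Remark 2.** In the regime of Theorem 2, the transient that is necessary and sufficient for a $\delta$-bit to raise the rate from nearly $0$ to $r$ is
$$N\sim\frac{2\log(1/\delta)}{k\log\{1/\phi^{-1}(r^{1/k})\}}$$
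sweeps. By (1), $1-\phi(s)$ is of order $(1-s)^{1-2/k}$ as $s\uparrow1$. For fixed $k$, the coefficient of $\log(1/\delta)$ is thus of order $(1-r)^{-k/(k-2)}$ as $r\uparrow1$. When $k=2$, the polygon collapses to a segment, and by Proposition 1 no transient suffices. We have not determined the sharp trade-off when $\rho_0$ stays bounded away from $0$.
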